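\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rates of convergence of neural
network regression estimates with fixed inner weights}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\noindent
\textbf{Abstract}\\
Braun, Kohler and Krzy\.zak (2019) constructed two neural network regression
estimates which are computed by solving linear equation systems. Up to a factor
$(\log n)^3$, the first attains the minimax rate for smooth regression functions,
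and the second attains the univariate rate in a projection pursuit model.
We derive both results, for the same estimates and under the same assumptions,
from three short lemmas whose main tools are Taylor's formula and Markov's
inequality. One Taylor expansion accounts for the grid and for the inexact
directions at once, and rounding the output weights replaces the
empirical process theory for classes of deep networks.
The proof applies to every smoothness $p>0$.

\section{Introduction}
\label{se1}

Most rate of convergence results for neural networks concern a global minimizer
of the empirical risk, which in general cannot be computed. This article deals
with two estimates which can be computed, and shows that their analysis is
elementary.

The setting is regression with random design. We observe independent copies
$(X_1,Y_1)$, \dots, $(X_n,Y_n)$ of a random vector $(X,Y)$ in $\R^d\times\R$
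with $\EXP\{Y^2\}<\infty$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is judged by
its $L_2$ error
\[
\int |m_n(x)-m(x)|^2\,\PROB_X(dx),
\]
and smoothness is measured as follows.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We say that $g:\R^k\to\R$ is
\textbf{$(p,C)$-smooth} if it has all partial derivatives up to order $q$ and
\[
|\partial^\alpha g(x)-\partial^\alpha g(z)|\le C\cdot\|x-z\|^s
\qquad (x,z\in\R^k)
\]
for each derivative $\partial^\alpha g$ of order $q$.
\end{definition}

For $(p,C)$-smooth $m$ the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)).
The dimension drops out of the exponent in the projection pursuit model
\begin{equation}
\label{eqpp}
m(x)=\sum_{l=1}^r g_l(\ba_l^Tx)\qquad (x\in\R^d)
\end{equation}
of Friedman and Stuetzle (1981). If the $g_l$ are $(p,C)$-smooth, nonlinear
least squares attains $n^{-2p/(2p+1)}$ up to a logarithmic factor (Section 22.3
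in Gy\"orfi et al.\ (2002)). For $p\le1$, Braun, Kohler and Walk (2019) obtained
such a bound for a computable estimate based on randomly drawn directions.
Braun, Kohler and Krzy\.zak (2019), cited below as BKK, treated general $p$ by
fixing the inner weights of a deep network and fitting only its output layer.
Their two theorems are Theorems \ref{th1} and \ref{th2} below. Later accounts
are Braun (2021) and Braun et al.\ (2024). We have not examined the proofs in
these two texts, and all our comparisons refer to the 2019 preprint.

The proof in BKK has ten lemmas. It also imports a uniform deviation inequality
(Theorem 11.4 in Gy\"orfi et al.\ (2002)), a covering number bound for deep
networks, and approximation results of Kohler, Krzy\.zak and Langer (2019) and
Schmidt-Hieber (2020). We need none of these, because of three observations.

First, BKK expand $g_l$ around the inexact projection $\bb_l^Tx$ and then expand
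each derivative of $g_l$ around a grid point. But the Taylor polynomial of
$g_l$ at the grid point can be evaluated directly at the \emph{true} projection
$\ba_l^Tx$. The result is already a polynomial in $x$, and $\bb_l$ serves only
to select the grid point. One lemma then covers both theorems. Second, once the
directions are drawn, the untruncated estimate lies in one of polynomially many
fixed linear spaces. Rounding its output weights leaves finitely many functions,
to which Markov's inequality applies. Nothing about the hidden layers is needed
here except a trivial bound on their output. Third, the multiplication network
is an integral over an interval whose length is proportional to its second
argument. This identity gives the error bounds for the networks in a few lines.
They are sharper than the original ones, which matters for $p<1/5$
(see Remark 2).

Several of the devices we use are known. The elementary networks go back to
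Scarselli and Tsoi (1998) and Kohler, Krzy\.zak and Langer (2019). Taylor
polynomials were glued by a piecewise linear partition of unity in
Yarotsky (2017) and Schmidt-Hieber (2020). Discretizing the weights and applying
a Bernstein-type bound is the method of Barron (1991, 1994). The responses are cut
off at a logarithmic level as in Bagirov, Clausen and Kohler (2009), and the
chance of drawing good directions is computed as in BKK. For truncated least
squares in a single linear space there is also a short leave-one-out
analysis, due to Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021). It does
not treat the data-dependent choice among many spaces which occurs in
Theorem \ref{th2}.

We write $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ for the Euclidean, the $\ell_1$
and the maximum norm, and use the multi-index notation $|\alpha|$, $\alpha!$,
$x^\alpha$, $\partial^\alpha$. We put $t_+=\max\{t,0\}$ and
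$T_\beta t=\max\{\min\{t,\beta\},-\beta\}$. The support of $X$ is $S$, and
\[
L_n(f)=\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2
\]
is the empirical $L_2$ risk. By $O(\rho)$ we mean a quantity of absolute value at
most a constant times $\rho$. The constant may depend on the model and on the
fixed parameters, but not on $n$, the arguments of the functions, the grid or
the directions drawn.

Sections \ref{se2} and \ref{se3} recall the two estimates and state the theorems.
Section \ref{se4} contains the complete proofs.

\section{The estimate for smooth regression functions}
\label{se2}

The definitions in this and the next section are those of BKK, in a notation
which serves both estimates.

\subsection{Definition of the networks}

Let $\sigma(t)=1/(1+e^{-t})$, so that
$\sigma''(1)=(e^{-2}-e^{-1})/(1+e^{-1})^3\neq0$. For $R\ge1$ put
\[
F(t)=\frac{R^2}{4\sigma''(1)}\cdot
\left(\sigma\Big(1+\frac{2t}{R}\Big)-2\sigma\Big(1+\frac tR\Big)\right)
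\]
and
\begin{align*}
f_{id}(t)&=4R\cdot\sigma(t/R)-2R,\\
f_{mult}(x,y)&=F(x+y)-F(x-y),\\
f_{ReLU}(t)&=f_{mult}\big(f_{id}(t),\sigma(Rt)\big),\\
f_{hat}(t)&=f_{ReLU}(t+1)-2f_{ReLU}(t)+f_{ReLU}(t-1).
\end{align*}
Fix $N\in\N_0$ and $k\in\{1,d\}$. For $z\in\R^d$, $v\in\R^k$ and
$\alpha\in\N_0^d$ with $|\alpha|\le N$, form a list of length
$2^{\lceil\log_2(N+k)\rceil}$. It starts with $\alpha_j$ copies of
$f_{id}(f_{id}(z^{(j)}))$ for $j=1,\dots,d$, continues with
$f_{hat}(v^{(1)}),\dots,f_{hat}(v^{(k)})$, and is filled up with ones. Split the
list into consecutive pairs, replace each pair by its image under $f_{mult}$,
and repeat until one number is left. This number is $f_{net,\alpha}(z,v)$. It is
meant to approximate $z^\alpha\cdot H(v)$, where
\[
H(v)=\prod_{j=1}^k\big(1-|v^{(j)}|\big)_+ .
\]
For $A>0$ and $M\in\N$ define a step size and a grid by
\[
h=2A/M,\qquad G=\{-A+i\cdot h\,:\,i=0,\dots,M\}.
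\]
For the first estimate we take $k=d$, and $B(x)$ is the vector with the
$J=(M+1)^d\binom{N+d}{d}$ components
\[
B_{u,\alpha}(x)=f_{net,\alpha}\Big(x-u,\frac{x-u}{h}\Big)
\qquad (u\in G^d,\ |\alpha|\le N).
\]

\subsection{Definition of the output weights}

Given a constant $c_1>0$, the regularized least squares estimate based on $B$ is
\begin{equation}
\label{eqridge}
\tilde m_n=\hat w^TB,\qquad\text{where}\quad
\hat w=\arg\min_{w\in\R^J}\Big\{L_n(w^TB)+\frac{c_1}{n}\cdot\|w\|^2\Big\}.
\end{equation}
The criterion is a strictly convex quadratic function, so $\hat w$ is unique and
solves a linear equation system.

\subsection{Rate of convergence}

\begin{theorem}[BKK, Theorem 1]
\label{th1}
Suppose that $S$ is bounded, that
\begin{equation}
\label{eqtail}
\EXP\big\{e^{c_2Y^2}\big\}<\infty\quad\text{for some }c_2>0,
\end{equation}
and that $m$ is $(p,C)$-smooth with $p=q+s$, $q\in\N_0$, $s\in(0,1]$.
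Let $c_3,c_4>0$, let $\tilde m_n$ be the estimate \eqref{eqridge} with
\[
N\ge q,\quad M=\lceil c_3\cdot n^{1/(2p+d)}\rceil,\quad R=n^{d+4},\quad
A=(\log n)^{1/(6(N+d))},
\]
and let $m_n=T_{\beta_n}\tilde m_n$ with $\beta_n=c_4\log n$. Then there is a
constant $c_5$ such that for all large $n$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_5\cdot(\log n)^3\cdot n^{-\frac{2p}{2p+d}}.
\]
\end{theorem}

\section{The estimate for projection pursuit}
\label{se3}

\subsection{Definition of the networks and of the output weights}

Now we take $k=1$. Given $\bb_1,\dots,\bb_r\in[-1,1]^d$, let $B(x)$ be the
vector with the $J=r(M+1)\binom{N+d}{d}$ components
\[
B_{l,u,\alpha}(x)=f_{net,\alpha}\Big(x,\frac{\bb_l^Tx-u}{h}\Big)
\qquad (1\le l\le r,\ u\in G,\ |\alpha|\le N).
\]
The output weights are again given by \eqref{eqridge}. (Our $A$ is always the
half-width of the grid. For this estimate BKK denote it by $\sqrt d\cdot A$.)

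\subsection{Choice of the directions}

There are $I_n$ trials. In each of them $\bb_1,\dots,\bb_r$ are drawn uniformly
from $[-1,1]^d$ and the estimate \eqref{eqridge} is computed. All draws are
independent of each other and of the data. Among the resulting $I_n$ estimates,
$\tilde m_n$ is one with the smallest value of $L_n$.

\subsection{Rate of convergence}

\begin{theorem}[BKK, Theorem 2]
\label{th2}
Suppose that $S$ is bounded, that \eqref{eqtail} holds, and that $m$ has the form
\eqref{eqpp} with unit vectors $\ba_l\in\R^d$ and $(p,C)$-smooth
$g_l:\R\to\R$, where $p>0$. Let $c_3,c_4,c_6>0$, let $\tilde m_n$ be the
estimate of this section with
\begin{gather*}
N\ge p,\quad M=\lceil c_3\cdot n^{1/(2p+1)}\rceil,\quad R=n^3,\quad
A=\sqrt d\cdot(\log n)^{1/(6(N+d))},\\
I_n=\lceil c_6\cdot(\log n)^2\cdot n^{rd/(2p+1)}\rceil,
\end{gather*}
and let $m_n=T_{\beta_n}\tilde m_n$ with $\beta_n=c_4\log n$. Then there is a
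constant $c_7$ such that for all large $n$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_7\cdot(\log n)^3\cdot n^{-\frac{2p}{2p+1}}.
\]
\end{theorem}

\noindent
\textbf{Remark 1.} The tails of $Y$ enter the proofs only through \eqref{eqbeta}
below. Hence, if $c_4$ is large, both theorems hold under the weaker condition
$\EXP\{e^{c_2|Y|}\}<\infty$. Under \eqref{eqtail} one may instead take
$\beta_n=c_4\sqrt{\log n}$ with large $c_4$, and then $(\log n)^3$ becomes
$(\log n)^2$.

\section{Proofs}
\label{se4}

\subsection{Approximation by the networks}

\begin{lemma}
\label{le1}
\textbf{a)} For all $z$ and $v$ we have $f_{net,\alpha}(z,v)=O(R^2)$.

\noindent
\textbf{b)} If $R\ge n^3$, $\|z\|_\infty=O(1)$ and $\|v\|_\infty=O(n)$, then
\[
f_{net,\alpha}(z,v)=z^\alpha\cdot H(v)+O(1/n).
\]
\end{lemma}

\noindent
\textbf{Proof.} a) The output is a value of $f_{mult}$ or, if $N+k=1$, of
$f_{hat}$. Both are $O(R^2)$ because $\sigma$ is bounded.

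b) The first three derivatives of $\sigma$ are bounded, $\sigma(0)=1/2$ and
$\sigma'(0)=1/4$. So Taylor's formula gives, for all real $t$,
\[
f_{id}(t)=O(|t|),\qquad f_{id}(t)=t+O(t^2/R)
\]
and
\[
F'(t)=\frac{R}{2\sigma''(1)}\cdot
\left(\sigma'\Big(1+\frac{2t}{R}\Big)-\sigma'\Big(1+\frac tR\Big)\right)
=\frac t2+O(t^2/R).
\]
Therefore, for all real $x$ and $y$,
\begin{equation}
\label{eqmult}
f_{mult}(x,y)=\int_{x-y}^{x+y}F'(t)\,dt
=xy+O\Big(\frac{|y|\cdot(x^2+y^2)}{R}\Big).
\end{equation}
Take $x=f_{id}(t)$ and $y=\sigma(Rt)\in[0,1]$. Since
$|t\sigma(Rt)-t_+|=|t|/(1+e^{R|t|})\le1/R$, we obtain
$f_{ReLU}(t)=t_++O((1+t^2)/R)$. As $(1-|t|)_+=(t+1)_+-2t_++(t-1)_+$, this gives
\begin{equation}
\label{eqhat}
f_{hat}(t)=(1-|t|)_++O\big((1+t^2)/R\big).
\end{equation}
Thus each entry of the initial list is within $O(1/n)$ of its target $z^{(j)}$,
$(1-|v^{(j)}|)_+$ or $1$, and the targets are $O(1)$. By \eqref{eqmult},
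\[
f_{mult}\big(x+O(1/n),\,y+O(1/n)\big)=xy+O(1/n)\qquad\text{if }x,y=O(1).
\]
Applying this in each of the $\lceil\log_2(N+k)\rceil$ rounds proves b).
\hfill$\Box$

\medskip
\noindent
\textbf{Remark 2.} BKK bound the error of the hat network by $O(M^3/R)$. In their
proof of Theorem \ref{th2} this leads to a squared error bound of order
$M^8/R^2$, that is, $n^{8/(2p+1)-6}$, which exceeds the asserted rate if
$p<1/5$. The factor $|y|$ in \eqref{eqmult} saves one power in \eqref{eqhat}, and
so $R=n^3$ suffices for all $p>0$.

\subsection{Approximation by piecewise polynomials}

In the next lemma the polynomials are evaluated at one point $y$, while their
weights are computed at another point $v$.

\begin{lemma}
\label{le2}
Let $g:\R^k\to\R$ be $(p,C)$-smooth, and let $P_u$ be its Taylor polynomial of
degree $q$ at $u$. Let $h\le1\le K\le A$ and $U=G^k\cap[-2K,2K]^k$. Then for all
$v\in[-K,K]^k$ and $y\in\R^k$
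\[
g(y)=\sum_{u\in U}P_u(y)\cdot H\Big(\frac{v-u}{h}\Big)
+O\big((h+\|y-v\|_\infty)^p\big).
\]
\end{lemma}

\noindent
\textbf{Proof.} The weights $H((v-u)/h)$, $u\in G^k$, are nonnegative and sum to
one. If the weight of $u$ is nonzero, then $\|v-u\|_\infty<h$, so $u\in U$ and
$\|y-u\|_\infty\le h+\|y-v\|_\infty$. It remains to note that, for some $\xi$ on
the segment from $u$ to $y$,
\[
g(y)-P_u(y)=\sum_{|\alpha|=q}
\frac{\partial^\alpha g(\xi)-\partial^\alpha g(u)}{\alpha!}\cdot(y-u)^\alpha
=O(\|y-u\|_\infty^p).
\]
\hfill$\Box$

\subsection{An auxiliary result on the estimation error}

\begin{lemma}
\label{le3}
Assume \eqref{eqtail}, let $m$ be bounded on $S$, and fix $\kappa\in\N$. Let
$I\le n^\kappa$, and let $B^{(1)},\dots,B^{(I)}:S\to\R^J$ be nonrandom measurable
maps with $\|B^{(t)}(x)\|_1\le n^\kappa$. Among the $I$ corresponding estimates
\eqref{eqridge}, let $\tilde m_n$ have the smallest value of $L_n$, and put
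$m_n=T_{\beta_n}\tilde m_n$ with $\beta_n=c_4\log n$. Let
$f^*=(w^*)^TB^{(t^*)}$, where $w^*$ and $t^*$ are nonrandom, satisfy
$\eta=\sup_S|f^*-m|\le1$. Then for $n\ge n_0$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le
3\eta^2+\frac{2c_1\|w^*\|^2}{n}+O\Big(\frac{\beta_n^2\cdot J\cdot\log n}{n}\Big).
\]
Neither $n_0$ nor the implied constant depends on $I$, $J$, the $B^{(t)}$ or $f^*$.
\end{lemma}

\noindent
\textbf{Proof.} Write $\beta=\beta_n$. By \eqref{eqtail},
$\EXP\{Y^21_{\{|Y|>\beta\}}\}\le e^{-c_2\beta^2/2}\,\EXP\{Y^2e^{c_2Y^2/2}\}$
decays faster than any power of $n$. Choose $n_0\ge2$ such that for $n\ge n_0$
\begin{equation}
\label{eqbeta}
1+\sup_S|m|\le\beta\le\sqrt{c_1n}
\qquad\text{and}\qquad
4\,\EXP\{Y^21_{\{|Y|>\beta\}}\}\le n^{-2}.
\end{equation}
For measurable $f:S\to[-\beta,\beta]$ put
\begin{gather*}
Z_f(x,y)=\big(|y-f(x)|^2-|y-m(x)|^2\big)\cdot1_{\{|y|\le\beta\}},\\
D(f)=\int|f-m|^2\,d\PROB_X,\qquad D_n(f)=\frac1n\sum_{i=1}^nZ_f(X_i,Y_i).
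\end{gather*}
Factoring differences of squares shows that for two such functions
\begin{equation}
\label{eqlip}
|Z_f(x,y)-Z_g(x,y)|\le4\beta\,|f(x)-g(x)|,\qquad
|D(f)-D(g)|\le4\beta\sup_S|f-g|.
\end{equation}

\emph{Step 1: a finite class.} Abbreviate $Z=Z_f(X,Y)$. Without the indicator,
$Z$ would have mean $D(f)$. On $\{|Y|>\beta\}$ both squares lie in $[0,4Y^2]$, so
$|\EXP Z-D(f)|\le1/n$ by \eqref{eqbeta}. From \eqref{eqlip} with $g=m$ we get
$|Z|\le8\beta^2$ and $\EXP Z^2\le16\beta^2D(f)$. Let $\lambda=1/(32\beta^2)$.
Since $e^t\le1+t+t^2$ for $|t|\le1$, we have for either sign
\begin{equation}
\label{eqmgf}
\EXP\,e^{\pm\lambda Z}\le1\pm\lambda\,\EXP Z+\lambda^2\,\EXP Z^2
\le\exp\Big(\lambda\cdot\Big(\pm D(f)+\frac{D(f)}{2}+\frac1n\Big)\Big).
\end{equation}
Let $\F$ consist of $f^*$ and of all functions $T_\beta(w^TB^{(t)})$ with
$t\le I$ and $w\in[-n,n]^J\cap n^{-\kappa-1}\Z^J$. All of them are bounded by
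$\beta$, and $|\F|\le1+n^\kappa(2n^{\kappa+2}+1)^J$. Put
\[
\varepsilon=\frac1n+\frac{\log(2n|\F|)}{\lambda n}
=O\Big(\frac{\beta^2\cdot J\cdot\log n}{n}\Big).
\]
By \eqref{eqmgf}, independence and Markov's inequality,
$\pm(D_n(f)-D(f))$ exceeds $D(f)/2+\varepsilon$ with probability at most
$e^{-\lambda(n\varepsilon-1)}=1/(2n|\F|)$. Moreover
$\PROB\{|Y|>\beta\}\le n^{-2}$ by \eqref{eqbeta}. Hence, with probability at
least $1-2/n$,
\begin{equation}
\label{eqevent}
\max_{i\le n}|Y_i|\le\beta\qquad\text{and}\qquad
|D_n(f)-D(f)|\le\frac{D(f)}{2}+\varepsilon\quad\text{for all }f\in\F.
\end{equation}

\emph{Step 2: rounding.} Suppose that \eqref{eqevent} holds, so that
$D_n(\cdot)=L_n(\cdot)-L_n(m)$. Truncation at $\beta$ does not increase $L_n$,
and $\tilde m_n$ fits the data at least as well as the estimate based on
$B^{(t^*)}$. Comparing the latter with $f^*$ in \eqref{eqridge} yields
\begin{equation}
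\label{eqbasic}
D_n(m_n)\le D_n(f^*)+\frac{c_1\|w^*\|^2}{n}
\le\frac32\eta^2+\varepsilon+\frac{c_1\|w^*\|^2}{n}.
\end{equation}
Comparison with $w=0$ in \eqref{eqridge} shows that the weights of $\tilde m_n$
satisfy $\|\hat w\|^2\le n\beta^2/c_1\le n^2$. Rounding them towards zero to
multiples of $n^{-\kappa-1}$ gives an $f\in\F$ with $\sup_S|f-m_n|\le1/n$. By
\eqref{eqlip} and \eqref{eqevent},
\[
D(m_n)\le D(f)+\frac{4\beta}{n}
\le2D_n(f)+2\varepsilon+\frac{4\beta}{n}
\le2D_n(m_n)+2\varepsilon+\frac{12\beta}{n}.
\]
Together with \eqref{eqbasic}, this is the asserted bound on the event
\eqref{eqevent}. Since always $D(m_n)\le4\beta^2$, the complementary event adds
at most $8\beta^2/n$ to the expectation.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

We begin with a reduction which is common to both theorems. Let $k=d$ in
Theorem \ref{th1} and $k=1$ in Theorem \ref{th2}. Put $\delta_n=n^{-2p/(2p+k)}$,
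and fix $K\ge1$ with $\|x\|_1\le K$ on $S$. In both cases we have for large $n$
\[
\frac1n\le h\le1\le K\le A,\qquad R\ge n^3,\qquad
\frac Jn=O(\delta_n),\qquad h^{2p}=O(\delta_n\log n).
\]
The last relation holds because $p\le N+d$, and hence $A^{2p}=O(\log n)$. By
Lemma \ref{le1}\,a), $\|B(x)\|_1=O(JR^2)$. So $\|B(x)\|_1$ and the number of
trials are bounded by a fixed power of $n$. Lemma \ref{le3} therefore gives the
required bound $O((\log n)^3\delta_n)$ as soon as, for one of the maps $B$
in use, there is a vector $w^*$ with
\begin{equation}
\label{eqgoal}
\|w^*\|_\infty=O(1)\qquad\text{and}\qquad
\sup_S|(w^*)^TB-m|=O\big(h^p+J/n\big).
\end{equation}
Let $U$ be as in Lemma \ref{le2}. For $u\in U$ and $v\in[-K,K]^k$ we have
$\|v-u\|_\infty\le3K$ and $\|(v-u)/h\|_\infty\le3Kn$. Thus Lemma \ref{le1}\,b)
applies on $S$ to all components of $B$ with $u\in U$.

In the situation of Theorem \ref{th1}, put
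$w^*_{u,\alpha}=\partial^\alpha m(u)/\alpha!$ for $u\in U$ and $|\alpha|\le q$,
and let all other weights be zero. The weights are $O(1)$, because these
derivatives of $m$ are bounded on $[-2K,2K]^d$. Lemma \ref{le1}\,b), and
Lemma \ref{le2} with $g=m$ and $y=v=x$, show that for $x\in S$
\[
(w^*)^TB(x)=\sum_{u\in U}P_u(x)\cdot H\Big(\frac{x-u}{h}\Big)+O(J/n)
=m(x)+O\big(h^p+J/n\big).
\]
This is \eqref{eqgoal}.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Call a trial good if $\|\bb_l-\ba_l\|_\infty\le h$ for $l=1,\dots,r$. As
$\ba_l\in[-1,1]^d$ and $h\le1$, a trial is good with probability at least
$(h/2)^{rd}\ge M^{-rd}$. The probability that no trial is good is therefore at
most
\[
\exp\big(-I_n\cdot M^{-rd}\big)
\le\exp\big(-c_6\cdot(1+c_3)^{-rd}\cdot(\log n)^2\big)\le\frac1n
\]
for large $n$. This case contributes at most $4\beta_n^2/n$ to the expected
$L_2$ error.

Otherwise we condition on all directions, which are independent of the data, and
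verify \eqref{eqgoal} for the first good trial. Let $P_{l,u}$ be the Taylor
polynomial of $g_l$ of degree $q$ at $u$. For $u\in U$ define weights by
multiplying out
\[
P_{l,u}(\ba_l^Tx)=\sum_{j=0}^q\frac{g_l^{(j)}(u)}{j!}\cdot(\ba_l^Tx-u)^j
=\sum_{|\alpha|\le q}w^*_{l,u,\alpha}\cdot x^\alpha,
\]
and let all other weights be zero. The coefficients in this expansion are
continuous functions of $u\in[-2K,2K]$, hence $O(1)$. For $x\in S$ we have
$|\bb_l^Tx|\le K$ and $|\ba_l^Tx-\bb_l^Tx|\le Kh$. So Lemma \ref{le1}\,b), and
Lemma \ref{le2} with $g=g_l$, $y=\ba_l^Tx$ and $v=\bb_l^Tx$, give
\begin{align*}
(w^*)^TB(x)
&=\sum_{l=1}^r\sum_{u\in U}P_{l,u}(\ba_l^Tx)\cdot
H\Big(\frac{\bb_l^Tx-u}{h}\Big)+O(J/n)\\
&=\sum_{l=1}^rg_l(\ba_l^Tx)+O\big(h^p+J/n\big).
\end{align*}
This is \eqref{eqgoal}, with constants which do not depend on the directions
drawn. Taking the expectation over the directions completes the proof.
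\hfill$\Box$

\end{document}
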